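# Aligning the Polarized Sets of the General Wiretap Channel with a Fixed Inner Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar coding scheme of Gulcu and Barg for the general wiretap channel chains many blocks, because a positive fraction of the coordinates can be good for the eavesdropper and bad for the legitimate receiver. We ask whether one binary matrix of fixed size, placed before Arıkan's transform, can make this fraction exactly zero. For a binary source with two finite-alphabet observations, the answer is decided, apart from ties, by three numbers: the conditional entropy, the Bhattacharyya parameter and the minimum mean square error. We then show that every finite-alphabet wiretap channel with positive secrecy capacity has a capacity-achieving auxiliary variable, in general a vector of bits, and a matrix for which the polarized sets are nested at every depth of polarization. For binary auxiliary variables, the size of the matrix cannot be bounded independently of the channel. The same examples disprove a published claim that an optimal input aligns more capable channels.

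**Index Terms.** Polar codes, wiretap channel, alignment, chaining, sparse matrices.

## I. Introduction

In the wiretap channel [1], a transmitter with input $X$ is connected to Receiver 1 by a channel $W_1$ with output $Y$, and to Receiver 2 by a channel $W_2$ with output $Z$. Receiver 1 must recover the message, while the mutual information between the message and $Z^N$ must tend to zero. All alphabets in this paper are finite, and information is measured in bits.

**Theorem 1** ([2]). *The secrecy capacity equals*
$$C_s=\max\,[I(V;Y)-I(V;Z)],$$
*where the maximum is over all finite-valued random variables (RVs) $V,X$ with $V\to X\to Y,Z$.*

We call a maximizing $V$ *optimal*.

If $W_2$ is degraded with respect to $W_1$, every polar coordinate that is good for Receiver 2 is good for Receiver 1. The codes in [6], [7] are built on this inclusion. For general channels, Gulcu and Barg [8] polarize an optimal $V$ and isolate a set $\mathscr R_2$ of coordinates that are neither reliable for Receiver 1 nor hidden from Receiver 2. These coordinates need a secret seed. The size of $\mathscr R_2$ is taken in [8] to be linear in the block length, and the cost of the seed is spread over a growing chain of blocks. Related constructions appear in [9], [10].

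We ask whether this defect can be removed exactly, by a modification of fixed size that loses no rate.

*Definition I.1.* A *source* is a triple $(V,Y,Z)$ with $V\in\mathbb F_2^r$. An *inner matrix of order $\ell$* is an invertible binary $r\ell\times r\ell$ matrix $K$. For $N=\ell2^n$, split $N$ independent copies of $V$ into $2^n$ groups of $\ell$, and map each group to $S=V^\ell K$. For $j=1,\dots,r\ell$ in turn, apply Arıkan's transform [3] to the $2^n$ copies of the bit $S_j$. Call the resulting bits $T_1,\dots,T_{rN}$. We say that $K$ *aligns* the source if
$$\mathsf Z(T_i|T^{i-1},Y^N)\le \mathsf Z(T_i|T^{i-1},Z^N)\quad\text{for all } n \text{ and } i,$$
where $\mathsf Z$ is the Bhattacharyya parameter.

The transform used in [8] is the case $r=\ell=1$. Alignment in this case is known for less noisy channels [12], [13], and further sufficient conditions are given in [14], [17]. It fails in general [15]. The universal constructions in [13], [16] make the rate loss small by letting the size of an additional stage grow. The two-layer scheme in [11] attains secrecy capacity without aligning the sets. Finally, Sutter and Renes [12, Thm. 7] state that the sets are nested up to $o(N)$ coordinates if $W_1$ is more capable than $W_2$ and the input maximizes $I(X;Y)-I(X;Z)$. The channels from an optimal $V$ always satisfy these hypotheses (Sec. V), so this statement would imply $|\mathscr R_2|=o(N)$, in conflict with [8].

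Our results are as follows.

1. Every wiretap channel with $C_s>0$ has an optimal $V\in\mathbb F_2^r$, for some $r$, that is aligned by an inner matrix (Theorem 10).
2. For binary $V$, an aligning matrix exists if the conditional entropy, the Bhattacharyya parameter and the mean square error of $V$ are all strictly smaller given $Y$ than given $Z$. None exists if one of them is strictly larger (Theorems 6 and 9).
3. For an optimal binary $V$ and inner matrices of bounded order, $|\mathscr R_2|/N$ can exceed any multiple of $C_s$ (Theorem 5). Thus the conflict is resolved in favor of [8].

The main idea is to use a matrix that is deliberately imperfect. It defines a code with many light words and many light dual words. These words dominate the behavior of every synthesized bit, so only two parameters of the source matter besides its entropy.

Several ingredients come from earlier work. Codes with sparse random generator matrices, including systematic ones, were shown to achieve capacity in [18], [19]. Bounds on synthesized channels in terms of a code and its dual are used in [20]. Lemma 7 below combines the usual random coding and privacy amplification [21] arguments. The difference $I(X;Y)-I(X;Z)$ was studied as a function of the input distribution in [22], [23]. The idea that optimality should force alignment is due to [12].

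## II. Preliminaries on Polarization

### A. Binary Sources

For a bit $B$ and an RV $Y$, put $\Delta=\mathbb E[(-1)^B|Y]$ and
$$\mathsf Z(B|Y)=\mathbb E\sqrt{1-\Delta^2},\qquad \mathsf M(B|Y)=1-\mathbb E\Delta^2 .$$
Thus $\mathsf M$ is the minimum mean square error in estimating $(-1)^B$. Neither quantity increases under further conditioning. The binary entropy function satisfies $4p(1-p)\le h(p)\le2\sqrt{p(1-p)}$. With Jensen's inequality this gives
$$\mathsf M\le H\le\mathsf Z\le\sqrt{\mathsf M},\qquad 1-H\ge1-\mathsf Z\ge\tfrac12(1-\mathsf M).\tag{1}$$
For a binary-input channel we write $\mathsf Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$.

One polarization step replaces two copies of $(B|Y)$ by $(B_1+B_2|Y^2)$ and $(B_2|B_1+B_2,Y^2)$, marked by $-$ and $+$. We have $H^-+H^+=2H$ and
$$\mathsf Z^-\le2\mathsf Z-\mathsf Z^2,\quad \mathsf Z^+=\mathsf Z^2,\quad \mathsf M^-=2\mathsf M-\mathsf M^2,\quad \mathsf M^+\ge\mathsf M^2.\tag{2}$$
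The first two relations are from [4]. The others follow from $\Delta^-=\Delta_1\Delta_2$ and
$$\mathsf M^+=\mathbb E\,\frac{(1-\Delta_1^2)(1-\Delta_2^2)}{1-\Delta_1^2\Delta_2^2},$$
where $0/0=0$.

### B. General Sources

The pairs $(T_i|T^{i-1},Y^N)$ are the depth-$n$ descendants of the $r\ell$ binary sources $(S_j|S^{j-1},Y^\ell)$. Fix $\beta\in(0,1/2)$, let $\delta_N=2^{-N^\beta}$, and define
$$\mathscr H_{V|Y}=\{i:\mathsf Z(T_i|T^{i-1},Y^N)\ge1-\delta_N\},\qquad
\mathscr L_{V|Y}=\{i:\mathsf Z(T_i|T^{i-1},Y^N)\le\delta_N\}.$$
Define $\mathscr H_{V|Z},\mathscr L_{V|Z}$ in the same way, and $\mathscr H_V$ with no observation. By source polarization [4], [5, Thm. 1], all but $o(N)$ indices lie in $\mathscr H_{V|Y}\cup\mathscr L_{V|Y}$, and $|\mathscr H_{V|Y}|/N\to H(V|Y)$. The same holds for $Z$ and for no observation. As in [8], let
$$\mathscr R_2=\mathscr H_V\cap\mathscr J,\qquad\text{where }\ \mathscr J=\mathscr L_{V|Y}^c\cap\mathscr H_{V|Z}^c .$$
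Both sets differ from $\mathscr H_{V|Y}\cap\mathscr L_{V|Z}$ in $o(N)$ indices. The *seed rate* is
$$\rho(K):=\lim_{n\to\infty}\frac{|\mathscr R_2|}N=\sup_n\frac1N\sum_i\big[H(T_i|T^{i-1},Y^N)-H(T_i|T^{i-1},Z^N)\big]_+ .\tag{3}$$
To see (3), note that the sum equals $|\mathscr R_2|+o(N)$ by polarization. After division by $N$ it is nondecreasing in $n$, because $H^-+H^+=2H$ and $[\cdot]_+$ is convex.

If $K$ aligns the source, then $\mathscr L_{V|Z}\subseteq\mathscr L_{V|Y}$ and $\mathscr H_{V|Y}\subseteq\mathscr H_{V|Z}$ for every $n$, and $\rho(K)=0$.

For $a\in\mathbb F_2^r$ define
$$b_Y(a)=\sum_{v,y}\sqrt{P_{VY}(v,y)P_{VY}(v+a,y)},\qquad c_Y(a)=\mathbb E\big(\mathbb E[(-1)^{a\cdot V}|Y]\big)^2,$$
and similarly $b_Z,c_Z$. Each is a function $g:\mathbb F_2^r\to[0,1]$ with $g(0)=1$. We extend such functions to words of $r$-bit symbols by $g(x)=\prod_tg(x_t)$. We write $\bar g$ for the geometric mean of $g$ over the unit vectors $e_1,\dots,e_r$, and $|x|$ for the number of nonzero bits of $x$. For $r=1$,
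$$\bar b_Y=\mathsf Z(V|Y),\qquad \bar c_Y=1-\mathsf M(V|Y).$$

**Lemma 2.** *Let $T=V^NG$ for an invertible binary matrix $G$. Let $u$ be the $i$th column of $G$, let $x$ be the $i$th row of $G^{-1}$, and let $T_{\sim i}$ be the bits other than $T_i$. Then*
$$1-\mathsf M(T_i|Y^N)=c_Y(u),\qquad \mathsf Z(T_i|T_{\sim i},Y^N)=b_Y(x),$$
$$\mathsf M(T_i|T_{\sim i},Y^N)\ge b_Y(x)\,e^{-C\sqrt{|x|}},$$
*where $C$ depends only on the source.*

*Proof.* The first identity follows from independence. Given $T_{\sim i}$, the word $V^N$ is confined to a pair $\{v,v+x\}$. Write $p=P_{V^NY^N}(v,y)$ and $p'=P_{V^NY^N}(v+x,y)$. Then $\mathsf Z=\sum_{v,y}\sqrt{pp'}=b_Y(x)$. If $b_Y(x)>0$, then
$$\mathsf M=\sum_{v,y}\frac{2pp'}{p+p'}\ge\sum_{v,y}\min(p,p')=b_Y(x)\,\tilde{\mathbb E}\,e^{-|\ln(p/p')|/2},$$
where $\tilde{\mathbb E}$ refers to the product distribution $\sqrt{pp'}/b_Y(x)$. Under it, $\ln(p/p')$ is a sum of at most $|x|$ independent, bounded, symmetric RVs. Its mean absolute value is $O(\sqrt{|x|})$, and Jensen's inequality gives the claim. ∎

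## III. Earlier Conditions for Alignment Revisited

Recall that $W_1$ is *more capable* than $W_2$ if $I(X;Y)\ge I(X;Z)$ for every input distribution. It is *less noisy* if $I(U;Y)\ge I(U;Z)$ whenever $U\to X\to Y,Z$. We need the following two facts in the stated forms.

**Lemma 3.** *If a binary-input channel $W_1$ is more capable than $W_2$, then $\mathsf Z(W_1)\le\mathsf Z(W_2)$. The inequality is strict if $I(X;Y)>I(X;Z)$ for some input distribution.*

*Proof.* Let $\varphi(a,b)=(a+b)h(a/(a+b))$. By homogeneity,
$$\int_0^\infty\varphi(a,tb)\,t^{-3/2}dt=C_0\sqrt{ab}$$
with $0<C_0<\infty$. Take $a=W_1(y|0)$ and $b=W_1(y|1)$, and sum over $y$. This gives
$$C_0\mathsf Z(W_1)=\int_0^\infty(1+t)H_t(X|Y)\,t^{-3/2}dt,$$
where $H_t$ is computed with $P_X(1)=t/(1+t)$. The same formula holds for $W_2$, and the integrands are continuous. ∎

**Lemma 4.** *A binary source $(B,Y,Z)$ is aligned by $K=(1)$ in each of the following cases:*

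*(a) $P_{Y|B}$ is less noisy than $P_{Z|B}$;*

*(b) $\mathsf Z(B|Y)\le\mathsf M(B|Z)$.*

Part (a) is the result of [12], [13], stated for $\mathsf Z$ instead of $H$. Part (b) is a variant of the comparison with erasure channels used in [14], [15].

*Proof.* (a) The less noisy relation passes to product channels [12, Prop. 5]. Hence, given $T^{i-1}=t$, the channel $T_i\to Y^N$ is more capable than $T_i\to Z^N$. Apply Lemma 3, multiply by $2\sqrt{P_{T^i}(t,0)P_{T^i}(t,1)}$, and sum over $t$.

(b) By (2), the hypothesis passes to both children, and so to all descendants. Now use $\mathsf M\le\mathsf Z$. ∎

We next show that optimality of the input does not by itself give alignment.

**Theorem 5.** *For all positive integers $\ell_0$ and $R$ there are symmetric binary-input channels $W_1,W_2$ with the following properties. The channel $W_1$ is more capable than $W_2$, $C_s>0$, and the only optimal binary $V$, up to relabeling, is the uniform input $V=X$. For this $V$,*
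$$\rho(K)\ge R\,C_s\quad\text{for every }K\text{ of order at most }\ell_0 .$$

*Proof.* A finitely supported probability measure $\mu$ on $[0,1]$ defines a symmetric channel: draw $s$ from $\mu$, reveal it, and flip the input with probability $(1-\sqrt s)/2$. Let
$$\psi(s)=1-h\Big(\frac{1-\sqrt s}2\Big)=\sum_{k\ge1}\frac{s^k}{2k(2k-1)\ln2}.$$
An input with $(\mathbb E(-1)^X)^2=u$ has mutual information $\int(\psi(s)-\psi(su))\,d\mu(s)$. The sum of $w$ independent uniform inputs has mutual information $\int\psi(s_1\cdots s_w)\,d\mu^{\otimes w}$ with the $w$ outputs.

*The channels:* Let $n=6\ell_0R$. In the space of $\phi\in C^1[0,1]$ with $\phi(0)=0$, consider the following conditions:

- $\phi'(0)>0$, $\phi'(1)>0$, and $0<\phi(u)<\phi(1)$ for $0<u<1$;
- for $1\le w\le\ell_02^n$, the ratio $\phi(2^{1-w})/\phi(1)$ exceeds $2/3$ if the exponent of 2 in $w$ is even, and is less than $1/3$ if it is odd.

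They define a nonempty open set. The span of the functions $u\mapsto\psi(su)$, $0<s<1$, is dense in this space. Indeed, a continuous functional that vanishes on them yields an identically zero power series in $s$, so it vanishes on every monomial $u^k$, $k\ge1$. Hence some finite linear combination $\phi$ satisfies the conditions. After scaling it and adding mass at $s=0$, we can write
$$\phi(u)=\int\psi(su)\,d(\nu_1-\nu_2)(s)$$
with finitely supported probability measures $\nu_1,\nu_2$. Let $W_i$ be defined by the mixture of a point mass at $1/2$, with weight $1-\epsilon$, and $\nu_i$, with weight $\epsilon$.

*Optimality:* The function $f(P_X)=I(X;Y)-I(X;Z)$ equals $\epsilon(\phi(1)-\phi(u))$. It is nonnegative, vanishes only at deterministic inputs, and is maximal only at the uniform input. Since
$$I(V;Y)-I(V;Z)=f(P_X)-\mathbb Ef(P_{X|V}),\tag{4}$$
$V$ is optimal exactly when $X$ is uniform and is a function of $V$. In particular, $C_s=\epsilon\phi(1)$.

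*The seed rate:* Let
$$\Gamma(w)=\frac1w\big[H(X_1+\dots+X_w|Z^w)-H(X_1+\dots+X_w|Y^w)\big].$$
Expanding the product measures gives $\Gamma(w)=\epsilon\phi(2^{1-w})+O(\epsilon^2)$. Choose $\epsilon$ so small that $\Gamma(w)/C_s$ obeys the above bounds $2/3$ and $1/3$ for all $w\le\ell_02^n$.

Let $K$ have order $\ell\le\ell_0$, and let $w$ be the weight of its first column. For $0\le t\le n$, the first $2^{n-t}$ bits $T_i$ are the descendants of a sum of $w2^t$ inputs. Therefore
$$\sum_{i\le2^{n-t}}\big[H(T_i|T^{i-1},Z^N)-H(T_i|T^{i-1},Y^N)\big]=2^nw\,\Gamma(w2^t).$$
Grouping the terms of (3) into the ranges $2^{n-t-1}<i\le2^{n-t}$, we obtain
$$\rho(K)\ge\frac w\ell\sum_{t=0}^{n-1}\big[\Gamma(w2^{t+1})-\Gamma(w2^t)\big]_+\ge\frac1{\ell_0}\cdot\frac n2\cdot\frac{C_s}3=R\,C_s.\qquad∎$$

*Remark III.1.* The case $\ell_0=1$ contradicts [12, Thm. 7 and Cor. 9], restated as [14, Prop. 2.3]. The argument in [12] shows that the bits indexed by $\mathscr L_{V|Y}^c$ have almost full entropy given $Z^N$, and then infers that almost all of them are high-entropy coordinates for $Z$. The latter property, however, conditions on all preceding bits, including those indexed by $\mathscr L_{V|Y}$.

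## IV. Alignment by an Inner Matrix

### A. The Construction

Suppose that
$$H(V|Y)<H(V|Z),\qquad \bar b_Y<\bar b_Z,\qquad \bar c_Y>\bar c_Z.\tag{5}$$
For $r=1$ this says that $H$, $\mathsf Z$ and $\mathsf M$ are all strictly smaller given $Y$.

Fix $\kappa\in(0,1)$ with $H(V|Y)<r\kappa<H(V|Z)$, and put $k=\lfloor\kappa\ell\rfloor$. Let $A$ be an $(\ell-k)\times k$ array of independent $r\times r$ blocks. Each block is zero with probability $1-\ell^{-1/2}$, and otherwise has a single one in a uniformly random position. Set
$$K=\begin{pmatrix}I_{rk}&0\\A&I_{r(\ell-k)}\end{pmatrix}=K^{-1}.\tag{6}$$

**Theorem 6.** *If a source satisfies (5), then the matrix (6) aligns it with probability tending to 1 as $\ell\to\infty$.*

*Proof.* By Lemma 4(b), it suffices to show that with probability tending to 1 (w.h.p.),
$$\mathsf Z(S_j|S^{j-1},Y^\ell)\le\mathsf M(S_j|S^{j-1},Z^\ell),\qquad j=1,\dots,r\ell.\tag{7}$$
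Both sides will be close to 0 for $j>rk$ and close to 1 for $j\le rk$, so we must compare their speeds of convergence. We use two lemmas.

For any inner matrix, let $\mathscr C^\perp$ be the span of its first $rk$ columns, and let $\mathscr C$ be the dual code.

**Lemma 7.** *Let $H(V|Y)<r\kappa<H(V|Z)$ and $k=\lfloor\kappa\ell\rfloor$. Let $K$ be any random inner matrix of order $\ell$. Let $\mathscr F\subset\mathscr C$ and $\mathscr F'\subset\mathscr C^\perp$ be sets of nonzero words, depending on $K$, with $|\mathscr F'|\le e^{o(\ell)}$. Suppose that every $x\ne0$ satisfies*
$$\Pr(x\in\mathscr C\setminus\mathscr F)\le2^{1-rk},\qquad \Pr(x\in\mathscr C^\perp\setminus\mathscr F')\le2^{1-r(\ell-k)}.$$
*Then w.h.p.*
$$\mathsf Z(S_j|S^{j-1},Y^\ell)\le\sum_{x\in\mathscr F}b_Y(x)+e^{-\Omega(\ell)}\quad\text{for all }j>rk,\tag{8}$$
$$1-\mathsf M(S_j|S^{j-1},Z^\ell)\le3\sum_{x\in\mathscr F'}c_Z(x)+e^{-\Omega(\ell)}\quad\text{for all }j\le rk.\tag{9}$$

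*Proof.* Choose $\eta>0$ with $H(V|Y)+\eta<r\kappa<H(V|Z)-\eta$.

For (8), let $p$ be the posterior distribution of $V^\ell$ given $Y^\ell$. Let $\Lambda_j$ be the ratio of the probabilities of the wrong and the true value of $S_j$, given $(S^{j-1},Y^\ell)$. The left side of (8) is $\mathbb E\sqrt{\Lambda_j}$. We have $\mathbb E\Lambda_j\le1$, and for $j>rk$,
$$\Lambda_j\le\sum_{x\in\mathscr C\setminus\{0\}}p(V^\ell+x)/p(V^\ell).$$
The event $p(V^\ell)<2^{-\ell(H(V|Y)+\eta)}$ has probability $e^{-\Omega(\ell)}$. By the Cauchy–Schwarz inequality, it contributes $e^{-\Omega(\ell)}$ to $\mathbb E\sqrt{\Lambda_j}$. Outside this event,
$$\sqrt{\Lambda_j}\le\sum_{x\in\mathscr F}\sqrt{\frac{p(V^\ell+x)}{p(V^\ell)}}+\Big(2^{\ell(H(V|Y)+\eta)}\sum_{x\in\mathscr C\setminus\mathscr F,\ x\ne0}p(V^\ell+x)\Big)^{1/2}.$$
The first term has expectation $\sum_{\mathscr F}b_Y(x)$. The second does not depend on $j$. Its expectation, averaged also over $K$, is at most $(2^{\ell(H(V|Y)+\eta)+1-rk})^{1/2}=e^{-\Omega(\ell)}$. Markov's inequality gives (8).

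For (9), let $p$ be the posterior distribution of $V^\ell$ given $Z^\ell$. Obtain $\tilde p$ by setting to zero all values of $p$ that exceed $2^{-\ell(H(V|Z)-\eta)}$. The removed mass $\epsilon$ satisfies $\mathbb E\epsilon=e^{-\Omega(\ell)}$. The distribution $p'=\tilde p+\epsilon2^{-r\ell}$ satisfies $\|p-p'\|_1\le2\epsilon$.

The left side of (9) is $\mathbb E\Phi_j(p)$, where
$$\Phi_j(p)=\sum_{s\in\mathbb F_2^{j-1}}\frac{(\sigma(s,0)-\sigma(s,1))^2}{\sigma(s,0)+\sigma(s,1)}$$
and $\sigma$ is the law of $S^j$ under $p$. The partial derivatives of $(a-b)^2/(a+b)$ lie in $[-3,1]$, so $\Phi_j(p)\le\Phi_j(p')+6\epsilon$.

Write $\hat p(x)=\sum_vp(v)(-1)^{x\cdot v}$. By (1), the chain rule, and the bound $D\le\chi^2/\ln2$ on relative entropy, for $j\le rk$ we have
$$\Phi_j(p')\le2\big(rk-H_{p'}(S^{rk})\big)\le3\sum_{x\in\mathscr C^\perp\setminus\{0\}}\hat p'(x)^2 .$$
For $x\in\mathscr F'$ use $\hat p'(x)^2\le\hat p(x)^2+4\epsilon$ and $\mathbb E\hat p(x)^2=c_Z(x)$. The total error is $e^{-\Omega(\ell)}$, since $|\mathscr F'|\le e^{o(\ell)}$. For the other words, Parseval's identity gives
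$$\sum_{x\ne0}\hat p'(x)^2\le2^{r\ell}\sum_v\tilde p(v)^2\le2^{r\ell-\ell(H(V|Z)-\eta)}.$$
Thus the part of the sum outside $\mathscr F'$ has mean at most $2^{1+rk-\ell(H(V|Z)-\eta)}=e^{-\Omega(\ell)}$ over $K$. Markov's inequality gives (9). ∎

Call a binary vector $u$ *light* if $1\le|u|\le\ell^{2/3}$, and *heavy* if $|u|>\ell^{2/3}$.

**Lemma 8.** *Let $d=k/(r\sqrt\ell)$, and let $g:\mathbb F_2^r\to[0,1]$ satisfy $g(0)=1$.*

*(i) For large $\ell$, $\Pr(uA=x)\le2^{1-rk}$ for all heavy $u$ and all $x$.*

*(ii) If $\bar g<\zeta<1$, then w.h.p. $\sum_{u\text{ light}}g(uA)\le\zeta^d$.*

*(iii) If $\bar g>0$, then w.h.p. every row $x$ of $A$ has $|x|=(1+o(1))d$ and $g(x)=\bar g^{\,d}e^{o(d)}$.*

*The same holds for $A^T$, with $\ell-k$ in place of $k$.*

*Proof.* The $k$ symbols of $uA$ are independent copies of $\xi=\sum_t\xi_t$. Here the $\xi_t$ are independent, and $\xi_t$ is a uniform unit vector with probability $p_t=|u_t|/(r\sqrt\ell)$ and zero otherwise. Put $\lambda=\sum_tp_t$, so that $k\lambda=d|u|$.

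(i) For $a\ne0$ and large $\ell$,
$$0\le\mathbb E(-1)^{a\cdot\xi}=\prod_t(1-2p_t|a|/r)\le e^{-2\lambda/r}.$$
Hence $\Pr(uA=x)\le2^{-rk}(1+2^re^{-2\lambda/r})^k$. For heavy $u$ we have $\lambda>\ell^{1/6}/r$, so the last factor tends to 1.

(ii) For $\theta\in(0,1)$ let $\gamma=1-\frac1r\sum_ig(e_i)^\theta$. As $\theta\to0$, $\gamma/\theta$ tends to $\ln(1/\bar g)$, which may be infinite. So we can fix $\theta,\eta\in(0,1)$ with
$$(1-\eta)\gamma>\theta\ln(1/\zeta).\tag{10}$$
By symmetry among the unit vectors,
$$\mathbb Eg(uA)^\theta\le\big(1-\gamma\Pr(|\xi|=1)\big)^k.$$

Suppose first that $\lambda\le\eta$. Exactly one $\xi_t$ is nonzero with probability at least $\lambda(1-\eta)$. Thus $\mathbb Eg(uA)^\theta\le e^{-(1-\eta)\gamma d|u|}$.

Suppose next that $\lambda>\eta$. The number of nonzero $\xi_t$ is odd with probability at least $(1-e^{-2\eta})/2$. A sum of an even number of independent uniform unit vectors is zero with probability at least $2^{-r}$, since this is a collision probability. So $\Pr(|\xi|=1)$ is bounded away from zero, and $\mathbb Eg(uA)^\theta\le e^{-\Omega(\ell)}$.

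There are at most $(r\ell)^w$ vectors of weight $w$, and $e^{o(\ell)}$ light vectors in all. Since $d=\Theta(\sqrt\ell)$,
$$\mathbb E\Big(\sum_{u\text{ light}}g(uA)\Big)^\theta\le\sum_{w\ge1}\big(r\ell\,e^{-(1-\eta)\gamma d}\big)^w+e^{-\Omega(\ell)}=e^{-(1-\eta)\gamma d+o(d)}.$$
By (10) this is $o(\zeta^{\theta d})$, and Markov's inequality applies.

(iii) The symbols of a row are zeros and unit vectors. The number of occurrences of each unit vector is binomial with mean $d/r$. Apply the Chernoff bound and a union bound over the rows.

The blocks of $A^T$ have the same distribution as those of $A$, which gives the last claim. ∎

We return to (7). For the matrix (6),
$$\mathscr C=\{(uA,u)\},\qquad\mathscr C^\perp=\{(u,uA^T)\}.$$
Let $\mathscr F,\mathscr F'$ consist of the words with light $u$. By Lemma 8(i), the hypotheses of Lemma 7 hold for large $\ell$. Choose $\zeta\in(\bar b_Y,\bar b_Z)$ and $\zeta'\in(\bar c_Z,\bar c_Y)$, and let $d'=(\ell-k)/(r\sqrt\ell)$. The estimates below hold w.h.p., for all $j$ at once.

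*The last bits:* Let $j>rk$. By (8) and Lemma 8(ii),
$$\mathsf Z(S_j|S^{j-1},Y^\ell)\le\zeta^d+e^{-\Omega(\ell)}.$$
Row $j$ of $K^{-1}$ is a row of $A$ followed by a unit vector. By Lemmas 2 and 8(iii),
$$\mathsf M(S_j|S^{j-1},Z^\ell)\ge\mathsf M(S_j|S_{\sim j},Z^\ell)\ge\bar b_Z^{\,d}\,e^{-o(d)}.$$

*The first bits:* Let $j\le rk$. By (9) and Lemma 8(ii),
$$1-\mathsf M(S_j|S^{j-1},Z^\ell)\le3(\zeta')^{d'}+e^{-\Omega(\ell)}.$$
Column $j$ of $K$ is a unit vector followed by a row of $A^T$. By (1) and Lemmas 2 and 8(iii),
$$1-\mathsf Z(S_j|S^{j-1},Y^\ell)\ge\tfrac12\big(1-\mathsf M(S_j|Y^\ell)\big)\ge\bar c_Y^{\,d'}e^{-o(d')}.$$

Since $d,d'=\Theta(\sqrt\ell)$, $\zeta<\bar b_Z$ and $\zeta'<\bar c_Y$, inequality (7) follows in both cases for large $\ell$. ∎

### B. The Converse

For binary sources, none of the three inequalities can be reversed.

**Theorem 9.** *Let $V$ be binary, and suppose that at least one of $H$, $\mathsf Z$, $\mathsf M$ is strictly larger given $Y$ than given $Z$. Then every inner matrix of order $\ell$ has $\rho(K)\ge e^{-C\ell}$, where $C$ depends only on the source. If in addition $H(V|Y)<H(V|Z)$, then the minimum of $\rho(K)$ over matrices of order $\ell$ is $e^{-\Theta(\ell)}$.*

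*Proof.* If $H$ is larger given $Y$, then (3) gives $\rho(K)\ge H(V|Y)-H(V|Z)$.

For the other two cases, note that the first column of the map $V^N\mapsto T^N$ consists of $2^n$ copies of the first column of $K$. The last row of its inverse consists of $2^n$ copies of the last row of $K^{-1}$. Their weights $w,w'$ therefore lie between $2^n$ and $\ell2^n$. By (1) and Lemma 2, the first and last terms of the sum in (3) are at least
$$\tfrac12\bar c_Z^{\,w}-\bar c_Y^{\,w}\qquad\text{and}\qquad\bar b_Y^{\,w'}e^{-C_1\sqrt{w'}}-\bar b_Z^{\,w'},$$
respectively. If $\bar c_Z>\bar c_Y$ or $\bar b_Y>\bar b_Z$, we can fix $n$, depending only on the source, so that the corresponding term is at least $e^{-C_2\ell2^n}$. Dividing by $N=\ell2^n$ gives the lower bound.

For the upper bound, choose $K$ uniformly among invertible matrices. Lemma 7 applies with $\mathscr F=\mathscr F'=\emptyset$. The descendants of $S_j$ contribute at most
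$$\frac1\ell\min\{H(S_j|S^{j-1},Y^\ell),\,1-H(S_j|S^{j-1},Z^\ell)\}$$
to (3). By (1), (8) and (9), this is $e^{-\Omega(\ell)}$ for all $j$ w.h.p. ∎

## V. Alignment for the Wiretap Channel

We now show that optimality supplies the inequalities (5). The third can fail to be strict when the maximum in Theorem 1 is degenerate. We deal with this, and with nonbinary alphabets, by appending noisy copies of one bit to the auxiliary variable.

**Theorem 10.** *Every wiretap channel with finite alphabets and $C_s>0$ has an optimal $V\in\mathbb F_2^r$, for some $r$, such that $(V,Y,Z)$ is aligned by an inner matrix. If a binary $V$ is optimal and $\mathsf M(V|Y)\ne\mathsf M(V|Z)$, then this $V$ can be used.*

*Proof.* Choose an optimal $V_0$ with the smallest possible alphabet $\{0,\dots,q-1\}$. Then $q\ge2$, and the distribution $P$ of $V_0$ is positive. Keep the channel $P_{X|V_0}$ fixed, and let $f(\pi)$ be the value of $I(V_0;Y)-I(V_0;Z)$ under the input distribution $\pi$. Thus $f\le f(P)=C_s$.

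*The Bhattacharyya parameters:* As in (4), every $U\to V_0\to X$ satisfies
$$I(U;Y)-I(U;Z)=C_s-\mathbb Ef(P_{V_0|U}).$$
By Theorem 1, $\mathbb Ef(P_{V_0|U})\ge0$. For any $\pi$, we can write $P$ as a mixture of $\pi$, with positive weight, and point masses. Since $f$ vanishes at point masses, $f(\pi)\ge0$. So $P_{Y|V_0}$ is more capable than $P_{Z|V_0}$.

Next let $U$ merge the letters $0$ and $i$. By minimality of $q$, this $U$ is not optimal, so $f$ is positive at some distribution on $\{0,i\}$. Lemma 3 gives
$$\sum_y\sqrt{P_{Y|V_0}(y|0)P_{Y|V_0}(y|i)}<\sum_z\sqrt{P_{Z|V_0}(z|0)P_{Z|V_0}(z|i)},\qquad1\le i<q.\tag{11}$$

*The mean square error:* Let $D_i$ be the indicator of $V_0=i$. Let $\pi_p$ give probability $p$ to the letter 1 and be proportional to $P$ on the other letters. Put $F(p)=f(\pi_p)$. By the chain rule,
$$F(p)=H_p(D_1|Z)-H_p(D_1|Y)+(1-p)f(\pi_0).$$
For any binary-input channel $W:B\to Y$ with $P_B(1)=p$, differentiation gives
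$$\frac{d^2}{dp^2}H_p(B|Y)=-\frac1{p(1-p)\ln2}\sum_y\frac{W(y|0)W(y|1)}{P_Y(y)}=-\frac{\mathsf M_p(B|Y)}{4p^2(1-p)^2\ln2}.$$
Therefore
$$F''(p)=\frac{\mathsf M_p(D_1|Y)-\mathsf M_p(D_1|Z)}{4p^2(1-p)^2\ln2}.\tag{12}$$

The function $F$ is maximal at $p^*=P(1)$, so $\mathsf M(D_1|Y)\le\mathsf M(D_1|Z)$. If $q=2$ and this inequality is strict, then together with (11) and $C_s>0$ it gives (5). Theorem 6 then proves the second assertion.

*The enlarged variable:* The function $F$ is continuous on $[0,1]$ and analytic on $(0,1)$. It is not constant, because $F(1)=0<F(p^*)$. Its first nonzero derivative at $p^*$ thus has even order and is negative. It follows that $F>0$ and $F''<0$ on a punctured interval around $p^*$.

Let $U$ be the output of a binary symmetric channel (BSC) with input $D_1$. Given $U=u$, the law of $V_0$ is $\pi_{p_u}$ for some $p_u$. Take the crossover probability slightly below $1/2$, so that $p_0<p^*<p_1$ lie in the above interval. Let $Q_1,\dots,Q_s$ be the outputs of $s$ copies of BSC$(1/4)$ with input $D_1$. The noises in these channels are independent of each other and of $(V_0,X,Y,Z)$. Define
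$$V'=(D_1,\dots,D_{q-1},Q_1,\dots,Q_s),\qquad V=(U,V').$$
Then $V_0$ is a function of $V$ and $V\to V_0\to X\to Y,Z$, so $V$ is optimal.

*The first layer:* The channel $P_{Y|U}$ is less noisy than $P_{Z|U}$. Indeed, fix $P_{V_0|U}$ and let $G\to U\to V_0$ with any distribution of $(G,U)$. Given $G$, the law of $V_0$ is $\pi_{p(G)}$ with $p(G)\in[p_0,p_1]$. By concavity of $F$ on this interval,
$$I(G;Y)-I(G;Z)=F(\mathbb Ep(G))-\mathbb EF(p(G))\ge0.$$

*The second layer:* Let $Y'=(U,Y)$ and $Z'=(U,Z)$. We check (5) for the source $(V',Y',Z')$.

First, $H(V'|Z')-H(V'|Y')=\mathbb EF(p_U)>0$.

Second, flipping $D_i$ turns one possible value of $(D_1,\dots,D_{q-1})$ into another only for the pair of letters $\{0,i\}$. Hence $b_{Y'}$ and $b_{Z'}$ at the coordinate $D_i$ equal the two sides of (11), multiplied by the same positive constant. At each coordinate $Q_t$ both equal $\sqrt3/2$. Thus $\bar b_{Y'}<\bar b_{Z'}$.

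Third, (12) at $p_0$ and $p_1$ gives $\mathsf M(D_1|Y')<\mathsf M(D_1|Z')$. At each coordinate $Q_t$, therefore,
$$c_{Y'}=\tfrac14\big(1-\mathsf M(D_1|Y')\big)>\tfrac14\big(1-\mathsf M(D_1|Z')\big)=c_{Z'}.$$
At each coordinate $D_i$ we have $c_{Z'}\le1$ and $c_{Y'}\ge1-\mathsf M(D_i|U)>0$, because $\pi_{p_0}(i)\ne\pi_{p_1}(i)$. None of these numbers depends on $s$. So $\bar c_{Y'}>\bar c_{Z'}$ for large $s$.

By Theorem 6, some matrix $K'$ of some order $\ell$ aligns $(V',Y',Z')$. Let $K$ map $V^\ell$ to $(U_1,\dots,U_\ell,\,(V')^\ell K')$. The descendants of the first $\ell$ bits satisfy the inequality of Definition I.1 by Lemma 4(a). The descendants of the other bits satisfy it by the choice of $K'$. ∎

With $V$ and $K$ from Theorem 10 we have $|\mathscr J|=o(N)$, so the chain in [8] can be cut to one block. We treat the remaining $o(N)$ coordinates as in [9].

***Encoding:*** Place the message in $\mathscr I=\mathscr H_{V|Z}\cap\mathscr L_{V|Y}$, and public frozen bits in $\mathscr B=\mathscr H_{V|Z}\setminus\mathscr L_{V|Y}$. Sample every other bit from $P_{T_i|T^{i-1}}$. Invert the transform and pass $V^N$ through $P_{X|V}$. Add a uniform secret seed to the bits $T[\mathscr J]$, and send the result with an ordinary reliable code for $W_1$ of length $o(N)$.

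***Decoding:*** Receiver 1 recovers $T[\mathscr J]$ and then knows all bits outside $\mathscr L_{V|Y}$. It finds the others by successive cancellation.

**Proposition 11.** *For a uniform message and suitable frozen bits, this scheme has rate tending to $C_s$, vanishing average error probability, and vanishing mutual information between the message and the observations of Receiver 2. The seed has $o(N)$ bits.*

*Proof.* We have $|\mathscr I|=|\mathscr H_{V|Z}|-|\mathscr L_{V|Y}^c|+|\mathscr J|=NC_s+o(N)$.

First take the frozen bits to be uniform. Let $\tilde P$ be the resulting law of $(V^N,Y^N,Z^N)$, and let $P$ be the i.i.d. law. By (1),
$$D(P\|\tilde P)=\sum_{i\in\mathscr H_{V|Z}}\big(1-H(T_i|T^{i-1})\big)\le2rN\delta_N,$$
so $\|P-\tilde P\|_1=O(\sqrt{N\delta_N})$.

*Reliability:* Under $P$, successive cancellation fails with probability at most $rN\delta_N$. The error probability therefore vanishes under $\tilde P$ as well.

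*Security:* Under $P$, we have $H(T[\mathscr H_{V|Z}]\,|\,Z^N)\ge|\mathscr H_{V|Z}|-2rN\delta_N$. By continuity of entropy, the deficit under $\tilde P$ is $O(N^2\sqrt{\delta_N})$. This deficit bounds $I(T[\mathscr I];Z^N|T[\mathscr B])$. The encrypted bits are independent of $(T^{rN},Z^N)$ and reveal nothing more.

Finally, fix the frozen bits at a value for which the sum of the error probability and the leakage is at most its average. ∎

Encoding and decoding of the block take $O(N\log N)$ operations, with a constant that may be exponential in $r\ell$.

## VI. Alignment for the Broadcast Channel with a Common Message

The scheme in [8] for the broadcast channel with confidential messages contains a second chain, which delivers the common message to both receivers. Let $U$ be the binary auxiliary variable for this message. Without the chain, the message can use only the coordinates $\mathscr H_U\cap\mathscr L_{U|Y}\cap\mathscr L_{U|Z}$. We define these sets with an inner matrix $K$, and write $R_0(K)$ for the limiting rate.

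**Proposition 12.** *Let $U$ be binary and $I(U;Y)>I(U;Z)$. If $\mathsf Z(U|Y)<\mathsf Z(U|Z)$ and $\mathsf M(U|Y)<\mathsf M(U|Z)$, then $R_0(K)=I(U;Z)$ for some $K$. If either inequality is strictly reversed, then $R_0(K)<I(U;Z)$ for all $K$, and the smallest loss at order $\ell$ is $e^{-\Theta(\ell)}$.*

*Proof.* The set $\mathscr H_U\cap\mathscr L_{U|Z}$ has $NI(U;Z)+o(N)$ elements. Of these, $N\rho(K)+o(N)$ lie outside $\mathscr L_{U|Y}$. So $R_0(K)=I(U;Z)-\rho(K)$, and Theorems 6 and 9 apply. ∎

For example, let $U=X$ be uniform, and let the two channels be an erasure channel with erasure probability $\epsilon$ and a BSC$(p)$. Their triples $(\mathsf M,H,\mathsf Z)$ are
$$(\epsilon,\epsilon,\epsilon)\qquad\text{and}\qquad\big(4p(1-p),\,h(p),\,2\sqrt{p(1-p)}\big).$$
If $4p(1-p)<\epsilon<2\sqrt{p(1-p)}$, Theorem 9 applies with the receivers in either order. No inner matrix can then replace the common-message chain for this $U$.

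## VII. Conclusion

We have shown that every finite-alphabet wiretap channel with $C_s>0$ has nested polarized sets, once a suitable optimal auxiliary variable and a fixed inner matrix are chosen. For binary sources, three single-letter inequalities decide whether such a matrix exists, apart from the cases of equality, which we leave open.

The universal constructions in [13], [16] handle whole classes of channels, with a loss that tends to zero as the construction grows. Our matrix is chosen for the given pair, and the loss is exactly zero at a finite size. The criterion also reaches beyond every sufficient condition for alignment under Arıkan's transform alone. Indeed, the channels of Theorem 5 satisfy (5), by Lemma 3 and $\phi'(0)>0$, although that transform does not align them.

The inner matrix is obtained by a random choice, and we have not tried to minimize its order. We also do not know whether enlarging the auxiliary variable, with no mixing across channel uses, is always enough.
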